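# Aggregate Attack Counts Hide Locally Decodable Codes: The Intensity Exponent of Regret in Stackelberg Security Games

Claude

*Autonomous unpublished manuscript*

## Abstract

In the repeated security games of Chen, Zhang, Wang and Ji (2026), up to $C$ followers of $K$ types each attack up to $F$ targets, and the defender sees only the number of attacks on each target. These counts give at least $F$ linear measurements of $KF$ unknowns. We ask whether they are therefore as useful as full information, up to factors polynomial in $K$. They are not. Among regret bounds of the form $\mathrm{poly}(K)\,CF^{\alpha}\sqrt T$, ignoring logarithms, the optimal exponent is $\alpha=3/2$. Full information permits $\alpha=1$, and earlier guarantees for aggregate feedback give at best $\alpha=2$. The obstruction is that a population of attackers can carry a locally decodable code, of which each good defense decodes only one symbol. Conversely, for fixed $K$, any game with large regret yields a good $K$-query code. This gives regret $\tilde O(CF^{3/2-1/K}\sqrt T)$ for every fixed $K\ge2$. Aggregation costs only a polylogarithmic factor with two types, and more than any polylogarithmic factor with five.

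## 1 Introduction

A defender who faces many attackers at once can often count the incidents at each site, but cannot attribute them. Chen et al. (2026) model this by a repeated Stackelberg security game (RSSG) in which the number, types and attack intensities of the followers change over time. They show that regret of order $\sqrt T$ is achievable and necessary. Their strongest guarantee under aggregate feedback is $\tilde O(CF^{3/2}\sqrt{KNT})$, where $N\ge F$ is the number of targets.

Their algorithm compresses the attack counts into a single payoff, and the full vector looks far more informative. With one type, it reveals the follower population exactly. With $K$ types, it reveals at least a $1/K$ fraction of the population's degrees of freedom in every round, however large $F$ is. This suggests a question about the feedback itself: *how much can a few attacker types hide by varying only their intensities?*

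We show that they can hide a great deal, and that the amount is governed by locally decodable codes (LDCs). The count at a target is a sum of $K$ entries of a hidden table, one entry per type. A defense chooses which entries are added together, so it acts as a $K$-query decoder.

**Table 1.** Worst-case regret divided by $C\sqrt T$. The notation $\tilde O$ hides logarithms.

| Results | Feedback | Types | Bound |
|---|---|---|---|
| Online gradient descent (Section 2) | Full | any | $O(F\sqrt K)$ |
| Chen et al. (2026) | Aggregate | any | $\tilde O(F^{3/2}\sqrt{KN})$, with $N\ge F$ |
| Linear bandits (Bubeck et al., 2012) | Aggregate | any | $\tilde O(KF^2)$ |
| **Theorem 1** | Aggregate | any | $\tilde O(K^2F^{3/2})$ |
| **Theorem 2** | Aggregate | fixed $K\ge2$ | $\tilde O(F^{3/2-1/K})$ |
| **Theorem 4(a)** | Aggregate | $F^{o(1)}$ | at least $F^{3/2-o(1)}$ |
| **Theorem 4(b)** | Aggregate | $5$ | at least $F(\log F)^{\omega(1)}$ |

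**Our Contributions.**

***The optimal intensity exponent.*** We give an algorithm whose regret grows as $F^{3/2}\sqrt{\log F}$ and does not depend on the number of targets. A lower bound with only $F^{o(1)}$ types matches the exponent.

***From hard games to codes.*** For fixed $K$, regret is at most $\tilde O(CF\sqrt{\mu T})$, where $\mu$ is the largest message length of a binary $K$-query LDC of length $O(F)$. Limitations of codes thus become guarantees for the defender.

***From codes to hard games.*** Every $q$-query character code of length $O(F)$ with $m$ message symbols yields a game with $q+1$ types and regret $\Omega(CF\sqrt{mT})$. The bound holds against all strategies in the defender's simplex.

### 1.1 Related Works

**Online learning in Stackelberg games.** Balcan et al. (2015) study adversarial sequences of single-target attackers. Balcan et al. (2025) obtain square-root regret by reduction to linear bandits in payoff space. Here that space has dimension $KF$, which gives the third row of Table 1. The closest work is Chen et al. (2026), whose model we use unchanged. Their lower bound has $F=2$ and concerns the horizon. Our hard games use the coverage budget as a knapsack constraint, an idea from the hardness proof of Korzhyk et al. (2011).

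**Learning from vector feedback.** Aggregate feedback is an instance of linear partial monitoring (Kirschner et al., 2023; Di Gennaro et al., 2025), where general bounds are stated through game-dependent alignment constants. We use a least-squares estimator like that of the latter paper. We combine it with entropy regularization of marginals (Audibert et al., 2014), an optimistic bias (Auer et al., 2002), and the dyadic representation of prefixes used in private counting (Dwork et al., 2010). The new step is to extract a code from a large estimator variance.

**Locally decodable codes.** LDCs were defined by Katz and Trevisan (2000), and approximate versions over the reals were studied by Briët et al. (2014). We use the length lower bounds of Kerenidis and de Wolf (2004) and Janzer and Manohar (2025), and the average-case reduction of Briët et al. (2017). Our constructions start from matching vector codes (Efremenko, 2012; Dvir et al., 2011). To reach nearly linear length we add local interpolation, as in nonuniform fast Fourier transforms (Dutt and Rokhlin, 1993).

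## 2 RSSGs with Aggregate Attack Feedback

There are $N\ge F$ targets, and the defender chooses $w$ in the probability simplex $\mathcal W\subset\mathbb R^N$. An attack on target $j$ gives the defender
$$u_j(w)=\lambda^r_j(1-w_j)+\rho^r_jw_j$$
and gives a type-$k$ attacker $\lambda^k_j(1-w_j)+\rho^k_jw_j$. The parameters are known, with $\lambda_j^r,\rho_j^k\in[-1,0]$ and $\rho_j^r,\lambda_j^k\in[0,1]$.

Each type ranks the targets by its utility, breaking ties in the defender's favor and then by index. A follower of intensity $l\le F$ attacks its top $l$ targets. An oblivious adversary fixes at most $C$ followers for each round. After playing $w(t)$, the defender observes the number $\nu_j(t)$ of attacks on each target and earns $r_t(w(t))=\sum_j\nu_j(t)u_j(w(t))$. The regret is
$$R(T)=\max_{w\in\mathcal W}\sum_{t=1}^T r_t(w)-\sum_{t=1}^T r_t(w(t)).$$
Each game has a finite set $V\subset\mathcal W$ that contains a maximizer for every follower sequence (Chen et al., 2026, Lemma 1).

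**Definition 1.** $\mathcal R(K,F,C,T)$ is the supremum, over $N$ and all utility parameters, of the minimax value of $\mathbb E[R(T)]$.

**Tail counts.** Let $\Omega=[K]\times[F]$. For $(k,i)\in\Omega$, the *tail count* $G_t(k,i)$ is the number of type-$k$ followers of intensity at least $i$. Tail counts determine the population. Any nonnegative integer table that is nonincreasing in $i$ arises from a population of $\sum_kG_t(k,1)$ followers. Put $g_t=G_t/C$, so that $\|g_t\|_2^2\le F$.

**The full-information benchmark.** We have $r_t(w)=C\langle z_w,g_t\rangle$, where $z_w\in[-1,1]^\Omega$ lists the defender's utility at each type's $i$th choice. If $g_t$ is revealed, online gradient descent (Zinkevich, 2003) on the convex hull of $\{z_w:w\in V\}$ has expected regret $O(CF\sqrt{KT})$. For $K=1$ the counts reveal $g_t$, so the same bound holds under aggregate feedback.

## 3 Learning from Aggregate Attack Counts

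### 3.1 Rank profiles and the algorithm

The *rank profile* of target $j$ under $w$ is
$$e=\{(k,i)\in\Omega:\text{type }k\text{ ranks }j\text{ in position }i\}.$$
The count at that target is $Cg_t(e)$, where $g_t(e)$ denotes the sum of $g_t$ over $e$. Note that $g_t(e)\in[0,1]$. The nonempty profiles under $w$ form a partition $\Pi(w)$ of $\Omega$.

There are at most $(F+1)^K$ possible profiles, whatever the value of $N$, so we learn over profiles. Let $Z$ be the set of pairs $(e,s)$ in which $s=\pm1$ and $e\subset\Omega$ has at most one element of each type. Define a distribution $x_w$ on $Z$ by
$$x_w(e,\pm1)=\frac{1\pm u_j(w)}{2KF}\quad\text{if target }j\text{ has profile }e\in\Pi(w),$$
with the remaining mass on $(\emptyset,1)$. With $y_t(e,s)=s\,g_t(e)$,
$$r_t(w)=CKF\,\langle x_w,y_t\rangle.\tag{3.1}$$

Fix a matrix $D$ and a number $\kappa\ge1$ such that every possible $g_t$ equals $D\alpha_t$ for some $\alpha_t$ with $\|\alpha_t\|_2^2\le\kappa$. Put $\phi_e=D^\top\mathbf 1_e$, so that $g_t(e)=\langle\phi_e,\alpha_t\rangle$. Let $P_w$ be the orthogonal projection onto the span of $\{\phi_e:e\in\Pi(w)\}$. The counts observed under $w$ determine $P_w\alpha_t$.

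For a distribution $p$ on $V$, define
$$Q_p=\frac IT+\mathbb E_{w\sim p}P_w,\qquad \tau_p(e)=\phi_e^\top Q_p^{-1}\phi_e.$$
The *leverage* $\tau_p(e)$ measures how hard it is to estimate $g_t(e)$ while playing $p$. Let $\Gamma\ge1$ satisfy
$$\frac1{KF}\,\mathbb E_{w\sim p}\sum_{e\in\Pi(w)}\tau_p(e)\le\Gamma\quad\text{for every }p.\tag{3.2}$$

> **Algorithm 1: Entropy regularization over rank profiles**
>
> Set $\eta=\sqrt{\log|Z|/(8\kappa\Gamma T)}$. For $t=1,\dots,T$:
>
> (a) Let $x_t$ maximize $\eta\langle x,\sum_{t'<t}\hat y_{t'}\rangle-\sum_zx(z)\log x(z)$ over $\mathrm{conv}\{x_w:w\in V\}$.
>
> (b) Choose $p_t$ with $\mathbb E_{w\sim p_t}x_w=x_t$, and play $w(t)\sim p_t$.
>
> (c) For each profile $e$, compute
> $$X_t(e)=\phi_e^\top Q_{p_t}^{-1}P_{w(t)}\alpha_t,\qquad b_t(e)=\min\Big\{1,\ 2\eta\kappa\tau_{p_t}(e)+\sqrt{\kappa\tau_{p_t}(e)/T}\Big\}.$$
>
> (d) If $b_t(e)=1$, set $\hat y_t(e,s)=1$. Otherwise set $\hat y_t(e,s)=s\bar X_t(e)+b_t(e)$, where $\bar X_t(e)$ is $X_t(e)$ clipped to $[-1/(2\eta),1/(2\eta)]$.

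### 3.2 Regret guarantees

**Proposition 1 (Regret from leverage).** *Algorithm 1 satisfies $\mathbb E[R(T)]\le10\,CKF\sqrt{\kappa\Gamma T\log|Z|}$.*

Taking $D=I$ gives a bound for every number of types.

**Theorem 1 (Intensity exponent $3/2$).** *For all $K,F,C,T\ge1$,*
$$\mathcal R(K,F,C,T)\le10\,CK^2F^{3/2}\sqrt{T\log(2F+2)}.$$

Both results are proved in Appendix A.

For fixed $K$ we can do better. A map $\{\pm1\}^m\to\{\pm1\}^n$ is a *$(q,\delta,\gamma)$-LDC* if each message bit can be recovered with probability at least $1/2+\gamma$, by $q$ nonadaptive queries, from any word within distance $\delta n$ of the codeword. Let $\mu_K(n)$ be the largest message length of a $(K,\gamma_K,\gamma_K)$-LDC of length at most $n$, taken to be at least $1$. The constant $\gamma_K>0$ depends only on $K$ and is fixed in Appendix B.

**Theorem 2 (Hard games yield codes).** *For every fixed $K\ge2$,*
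$$\mathcal R(K,F,C,T)=O_K\Big(CF\sqrt{\mu_K(10K^3F)\;T\log^3(2F)\log(2FT)}\Big).$$
*Consequently,*
$$\mathcal R(K,F,C,T)=O_K\Big(CF^{3/2-1/K}\log^2(2F)\sqrt{T\log(2FT)}\Big).$$

The proof is in Appendix B. Large leverage means that many strategies each have a perturbation of the hidden table that they see clearly and the others barely see. We add these perturbations with signs given by a message. The entries of the sum may be very large, but a count adds entries with unit coefficients. It therefore suffices to store each entry modulo $2\pi$, and two random bits per entry are enough.

## 4 Hiding a Code in the Attack Counts

### 4.1 Character codes and the reduction

For an even integer $S$, let $\mathbb G=\mathbb Z_S^d\times\mathbb Z_S$. For $v\in\mathbb Z_S^d$, put $\chi_v(x,y)=\exp(2\pi\mathrm i(\langle v,x\rangle+y)/S)$.

**Definition 2.** A *$(q,m,B,\varepsilon)$ character code* on $\mathbb G$ consists of frequencies $v_1,\dots,v_m$, complex weights $\beta_1,\dots,\beta_q$ of modulus at most $B\in\mathbb N$, and shifts $h_{ak}\in\mathbb G$, such that
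$$\Big|\sum_{k=1}^q\beta_k\chi_{v_b}(h_{ak})-\mathbf 1[a=b]\Big|\le\varepsilon\qquad\text{for all }a,b\in[m].\tag{4.1}$$

A message $z$ is encoded as the function $\sum_bz_b\chi_{v_b}$ on $\mathbb G$. For any $g\in\mathbb G$, its values at $g+h_{a1},\dots,g+h_{aq}$ approximately determine $z_a$. The weights may not depend on $a$, because attack counts add the hidden entries with fixed coefficients.

**Theorem 3 (Codes yield hard games).** *There are absolute constants $c_0,c_1>0$ with the following property. Suppose a $(q,m,B,\varepsilon)$ character code on $\mathbb G$ exists, with $m\ge2$, $F\ge4|\mathbb G|$ and $\varepsilon\le1/(mF^2)$. Then for all $K\ge q+1$ and all $C,T\ge(qmBF)^{c_1}$,*
$$\mathcal R(K,F,C,T)\ge c_0\,CF\sqrt{mT}.$$
*The game has at most $101mF$ targets.*

The proof is in Appendix C. The tail counts of $q$ types store the codeword, and one further type supplies noise. That type also forces every good strategy to protect all blocks of targets but one. The exposed block determines which message symbol the counts decode, so the defender faces an $m$-armed bandit.

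### 4.2 Lower bounds in the intensity

**Theorem 4 (Cost of aggregation).** *Let $\Lambda=\sqrt{\log F\log\log F}$. There are absolute constants $c,c'>0$ such that, for all sufficiently large $F$ and all $C,T\ge F^{c}$:*

*(a) If $K\ge e^{c\Lambda}$, then $\mathcal R(K,F,C,T)\ge e^{-c\Lambda}\,CF^{3/2}\sqrt T$.*

*(b) If $K\ge5$, then $\mathcal R(K,F,C,T)\ge CF\sqrt T\,\exp\!\big(c'(\log\log F)^2/\log\log\log F\big)$.*

*(c) If $K\ge3$, then $\mathcal R(K,F,C,T)\ge c'\,CF\sqrt{T\log F}$.*

*The games have $O(F^2)$ targets.*

The codes are constructed in Appendix D. In part (a) we can take $K=F^{o(1)}$, with $N$, $C$ and $T$ polynomial in $F$. Together with Theorem 1, this answers our question.

**Corollary 1 (Optimal exponent).** *A regret guarantee of the form $\mathrm{poly}(K,\log(NFCT))\cdot CF^{\alpha}\sqrt T$ is achievable in all RSSGs with aggregate feedback if and only if $\alpha\ge3/2$.*

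## 5 Conclusion

Up to factors polynomial in the number of types and logarithms, aggregation multiplies worst-case regret by $F^{1/2-o(1)}$. For a fixed number of types, the cost is bounded on both sides by square roots of message lengths of locally decodable codes.

The bounds for fixed $K\ge3$ do not meet. By Theorem 2, a cost of $F^{\Omega(1)}$ for fixed $K$ and polynomial horizon would give constant-query LDCs of polynomial length, whose existence Ball et al. (2026) list as open. Our lower bounds use polynomially many followers. We have not optimized the power of $K$, and we make no claim about the running time of Algorithm 1.

## Reproducibility Statement

The paper contains no experiments. Appendices A–D give the proofs and state each external result where it is used.

## A Proofs for the aggregate-feedback algorithm

**Proof of Proposition 1.** If $\eta>1/2$, then $\log|Z|>2T$ and the claim follows from $R(T)\le2CFT$. Assume $\eta\le1/2$. Then $|\eta\hat y_t|\le1$ entrywise. Write $\mathbb E_t$ for expectation given the history before round $t$.

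**Step 1: The estimates.** Fix $t$ and $e$, and abbreviate $Q=Q_{p_t}$, $\tau=\tau_{p_t}(e)$, $X=X_t(e)$ and $b=b_t(e)$. Since $\mathbb E_tP_{w(t)}=Q-I/T$ and $Q^{-1}\preceq TI$, Cauchy–Schwarz gives
$$|\mathbb E_tX-g_t(e)|=\frac{|\phi_e^\top Q^{-1}\alpha_t|}T\le\sqrt{\frac{\kappa\tau}T},\qquad \mathbb E_tX^2\le\kappa\,\mathbb E_t\|P_{w(t)}Q^{-1}\phi_e\|^2\le\kappa\tau.$$
Clipping changes $X$ by at most $2\eta X^2$. Hence, when $b<1$,
$$y_t(e,s)\le\mathbb E_t\hat y_t(e,s)\le y_t(e,s)+2b,\qquad \eta\,\mathbb E_t\hat y_t(e,s)^2\le2b.\tag{A.1}$$
The last inequality uses $2\eta\kappa\tau\le b$ and $2\eta b^2\le b$. When $b=1$, we have $\hat y_t(e,s)=1$ and (A.1) holds directly.

**Step 2: The regularized leader.** Let $\Psi_t$ be the maximum value in line (a). Entropy has infinite slope at zero, so the support of $x_t$ contains that of every feasible point. By first-order optimality, the objective at any feasible $x$ is at most $\Psi_t-\mathrm{KL}(x\|x_t)$. Therefore
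$$\Psi_{t+1}-\Psi_t\le\max_x\{\eta\langle x,\hat y_t\rangle-\mathrm{KL}(x\|x_t)\}\le\log\langle x_t,e^{\eta\hat y_t}\rangle\le\eta\langle x_t,\hat y_t\rangle+\eta^2\langle x_t,\hat y_t^2\rangle.$$
Let $w^\star\in V$ be a best fixed strategy. We have $\Psi_1\le\log|Z|$ and $\Psi_{T+1}\ge\eta\sum_t\langle x_{w^\star},\hat y_t\rangle$. Summing over $t$ gives
$$\sum_t\langle x_{w^\star}-x_t,\hat y_t\rangle\le\frac{\log|Z|}\eta+\eta\sum_t\langle x_t,\hat y_t^2\rangle.$$

**Step 3: Combining the bounds.** Regard $b_t$ as a function on $Z$. By (3.2) and Jensen's inequality, $\langle x_t,b_t\rangle\le2\eta\kappa\Gamma+\sqrt{\kappa\Gamma/T}$. Now (3.1), (A.1) and Step 2 give
$$\frac{\mathbb E[R(T)]}{CKF}\le\frac{\log|Z|}\eta+4\sum_t\mathbb E\langle x_t,b_t\rangle\le\frac{\log|Z|}\eta+8\eta\kappa\Gamma T+4\sqrt{\kappa\Gamma T}.$$
As $\log|Z|\ge1$, this is at most $(4\sqrt2+4)\sqrt{\kappa\Gamma T\log|Z|}$. ∎

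**Proof of Theorem 1.** Take $D=I$ and $\kappa=F$. The vectors $\phi_e=\mathbf 1_e$ for $e\in\Pi(w)$ are orthogonal and have squared norm at most $K$. Thus $\sum_{e\in\Pi(w)}\phi_e\phi_e^\top\preceq KP_w$, and
$$\mathbb E_{w\sim p}\sum_{e\in\Pi(w)}\tau_p(e)\le K\operatorname{tr}\big(Q_p^{-1}\,\mathbb E_{w\sim p}P_w\big)\le K\cdot KF.$$
Apply Proposition 1 with $\Gamma=K$ and $\log|Z|\le K\log(2F+2)$. ∎

## B Proof of the regret bound for a fixed number of types

We use two known results.

A *$(q,c,\gamma)$ average-case smooth code* of length $n$ has nonadaptive $q$-query decoders, each of which reads any given position with probability at most $c/n$. On uncorrupted codewords they succeed with probability at least $1/2+\gamma$, on average over a uniform message and a uniform index.

**Fact 1** (Briët et al., 2017, Lemma 1.11). *Such a code with $m$ message bits yields a $(q,\Omega(\gamma/c),\Omega(\gamma))$-LDC of the same length with $\Omega(\gamma^2m/\log(1/\gamma))$ message bits.*

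**Fact 2** (Kerenidis and de Wolf, 2004, for even $q$; Janzer and Manohar, 2025, for odd $q$). *For fixed $q\ge2$ and $\delta,\gamma>0$, a $(q,\delta,\gamma)$-LDC of length $n$ has message length $O(n^{1-2/q}\log n)$.*

Let $\gamma_K$ be the smaller of the two LDC parameters that Fact 1 gives for $c=2$ and $\gamma=2^{-K}/(50K^2)$.

In this appendix, $n=KF$ and $L=1+\lfloor\log_2F\rfloor$. The columns of $D$ are the indicators of the sets $\{k\}\times I$, where $I\subseteq[F]$ is a dyadic interval. Each prefix $[l]$ is a disjoint union of at most $L$ such intervals. Since $g_t$ is a convex combination of $0$ and indicators of sets $\{k\}\times[l]$, we may take $\kappa=L$. Each point lies in at most $L$ intervals, so $\|\phi_e\|^2\le KL$.

**Lemma 1 (Leverage yields a code).** *Fix $p$ and $\lambda\ge1$. Call $e$ heavy if $\lambda\le\tau_p(e)<2\lambda$. Let $\delta n$ be the expected number of heavy profiles in $\Pi(w)$ for $w\sim p$. Then $\lambda\delta=O_K(L\,\mu_K(10K^2n))$.*

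**Proof.** Write $Q=Q_p$ and $m=\lfloor\lambda\delta/(400KL)\rfloor$. We may assume $m\ge1$. Put $s=\lceil1/\delta\rceil$, so that $1\le s\delta\le2$. We construct an average-case smooth code with $m$ message bits.

**Step 1: A real-valued encoding.** For $a\in[m]$ and $h\in[s]$, independently draw $w_{ah}\sim p$ and a standard Gaussian vector $\zeta_{ah}$. For a uniform message $z\in\{\pm1\}^m$, set
$$\theta=\omega\,DQ^{-1}\sum_{a,h}z_aP_{w_{ah}}\zeta_{ah}\in\mathbb R^\Omega,\qquad\omega=\frac{\sqrt{KL}}\lambda.$$
Condition on $w_{ah}$ and take a heavy $e\in\Pi(w_{ah})$. Write $\theta(e)=z_aX_{ahe}+Y$, where
$$X_{ahe}=\omega\langle P_{w_{ah}}Q^{-1}\phi_e,\zeta_{ah}\rangle.$$
Because $P_{w_{ah}}\phi_e=\phi_e$, we have $\tau_p(e)\le\|P_{w_{ah}}Q^{-1}\phi_e\|\,\|\phi_e\|$. So $X_{ahe}$ is a centered Gaussian of variance at least $1$, and
$$\mathbb E\sin^2X_{ahe}\ge(1-e^{-2})/2>2/5.$$
The remaining terms satisfy
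$$\mathbb EY^2\le\omega^2ms\,\tau_p(e)\le\frac{4KLm}{\lambda\delta}\le\frac1{100}.$$

**Step 2: Making the queries smooth.** For $i\in\Omega$, let $\pi_i$ be the probability that $i$ lies in a heavy profile of $\Pi(w)$ when $w\sim p$. Make $\max\{1,\lceil2Ks\pi_i\rceil\}$ copies of $i$. Since $\sum_i\pi_i\le K\delta n$, the total number $n'$ of copies is at most $5K^2n$.

Each pair $(a,h)$ independently selects a uniform copy of each element of each heavy profile in $\Pi(w_{ah})$. A triple $(a,h,e)$, with $e\in\Pi(w_{ah})$ heavy, *survives* if none of its copies is selected by a pair $(a,h')$ with $h'\ne h$. For fixed $a$, surviving triples use disjoint sets of copies, so there are at most $n'$ of them.

Given $w_{ah}$, each element of $e$ has a collision with probability at most $1/(2K)$. The triple therefore survives with probability at least $1/2$, independently of $X_{ahe}$. Moreover,
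$$z_a\sin X_{ahe}\sin\theta(e)\ge\sin^2X_{ahe}-|Y|.$$
For each $a$, the expected number of triples is $s\delta n\ge n$. Hence
$$\mathbb E\Big[z_a\sum_{(a,h,e)\text{ survives}}\sin X_{ahe}\,\sin\theta(e)\Big]\ge n\Big(\frac15-\frac1{10}\Big)=\frac n{10}.\tag{B.1}$$

**Step 3: A binary encoding.** For each copy of $i$, store two random signs with means $\cos\theta_i$ and $\sin\theta_i$, all rounded independently. By the addition formula, $\sin\theta(e)$ is a sum of $2^{|e|-1}$ signed products. Each product has one sine or cosine factor for every $i\in e$.

The decoder for index $a$ chooses each surviving triple $(a,h,e)$ with probability $1/n'$. It then chooses each of the signed products with probability $2^{1-K}$. It evaluates that product on the stored signs of the triple's copies, and multiplies by an independent sign of mean $\sin X_{ahe}$. With all remaining probability it outputs a uniform sign.

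This decoder reads at most $K$ of the $2n'$ positions, each with probability at most $1/n'$. Its description does not depend on $z$. By (B.1), its correlation with $z_a$ is at least $2^{1-K}/(50K^2)$.

Fix the strategies, Gaussians, copies and rounding thresholds so that the correlation, averaged over $a$ and $z$, is at least this value. We obtain a $(K,2,2^{-K}/(50K^2))$ average-case smooth code of length at most $10K^2n$. Fact 1 gives $m=O_K(\mu_K(10K^2n))$, and $\lambda\delta\le400KL(m+1)$. ∎

**Proof of Theorem 2.** Every leverage is at most $T\|\phi_e\|^2\le KLT$. Profiles of leverage below $1$ contribute at most $1$ to (3.2). Applying Lemma 1 to the powers of two $\lambda\le KLT$ shows that (3.2) holds with
$$\Gamma=O_K\big(L\,\mu_K(10K^3F)\log(2FT)\big).$$
Proposition 1, with $\kappa=L$ and $\log|Z|=O(KL)$, gives the first bound. Fact 2 gives the second. ∎

## C Proof of the reduction from codes to games

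We prove Theorem 3 using types $0,1,\dots,q$. Any further types never appear. Notation introduced here is local to this appendix.

Let $n$ be the largest multiple of $2|\mathbb G|$ not exceeding $F/2$. Then $n\ge\max\{4,F/4\}$. Put
$$p=n/2,\quad\Delta=q+1,\quad A=\Delta mn^2,\quad H=3qn^2B,\quad H'=HA/n,\quad W=10HA.$$
For $x\in[n]$, let $\ell_x=1$ if $x\le p$ and $\ell_x=2$ otherwise.

**Step 1: The code as a family of rankings.** Label the positions by a map $\varphi:[n]\to\mathbb G$ that uses all elements equally often and satisfies $\varphi(y)=\varphi(n+1-y)$. Let $\psi_a:[n]\to\mathbb G$ list the group in nonincreasing order of $\operatorname{Re}\chi_{v_a}$, repeating each element $n/|\mathbb G|$ times consecutively. Choose permutations $\pi_k^a$ of $[n]$ with
$$\varphi(\pi_k^a(x))=\psi_a(x)+h_{ak}.$$
Since $|\mathbb G|$ is even, $\pi_k^a([p])$ is a union of label classes. It is therefore invariant under $y\mapsto n+1-y$, and
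$$\sum_x\ell_x\pi_k^a(x)=3p(n+1)/2\quad\text{for all }a,k.\tag{C.1}$$

Each $\chi_v$ is uniformly distributed over the $S$th roots of unity. So $\sigma^\circ_x=\operatorname{Re}\chi_{v_a}(\psi_a(x))$ does not depend on $a$. Its values are symmetric about zero and have mean square at least $1/2$. Hence $\sum_x\ell_x\sigma^\circ_x=-\frac12\sum_x|\sigma_x^\circ|\le-n/4$.

Let $\sigma_x$ and $\theta_k^b(y)$ be $A\sigma_x^\circ$ and $A\operatorname{Re}(\beta_k\chi_{v_b}(\varphi(y)))$ rounded to the nearest integer, with ties rounded up. Then $\sigma$ is nonincreasing, $|\sigma_x|\le A$ and $|\theta_k^b(y)|\le AB$. By (4.1),
$$\sum_{k=1}^q\theta_k^b(\pi_k^a(x))=\mathbf 1[a=b]\,\sigma_x+z_x^{ab},\qquad|z^{ab}_x|\le A\varepsilon+\Delta/2\le\Delta.\tag{C.2}$$
We also have
$$\sum_x\ell_x\sigma_x\le-An/4+n.\tag{C.3}$$

**Step 2: The game.** There are $F$ *safe* targets, at which all utilities are zero. There are also $J=200m$ blocks of targets $(i,x)$, with $i\in[J]$ and $x\in[n]$. Block $i$ has the label $a(i)\in[m]$ congruent to $i$ modulo $m$.

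At $j=(i,x)$, set $\lambda_j^r=-\ell_x/2$ and $\rho_j^r=0$. By *loss* we mean $-2$ times the defender's payoff, so an attack on $j$ causes loss $\ell_x(1-w_j)$. Call $j$ *low* if $x\le p$ and *high* otherwise. Define costs and thresholds by
$$c_j=\begin{cases}1+i/(nJ^2),&j\text{ low},\\3-i/(nJ^2),&j\text{ high},\end{cases}\qquad\bar w_j=\frac{c_j}{2n(J-1)}.$$
Every block has total cost $2n=4p$.

Let $\pi_0^a$ be the identity. For $k=0,\dots,q$, set
$$\lambda_j^k=3^{-(i-1)n-\pi_k^{a(i)}(x)}\min_{j'}\bar w_{j'},\qquad\rho_j^k=\lambda_j^k(1-1/\bar w_j).$$
These parameters lie in the required ranges. Type $k$ has utility $\lambda_j^k(1-w_j/\bar w_j)$ at $j$.

Call a block target *exposed* if $w_j<\bar w_j$. Every type ranks the exposed targets first and the safe targets next, because ties at utility zero favor the defender. No other target is attacked.

The *canonical* strategy $w^i$ puts $\bar w_j$ on each block target outside block $i$, and zero elsewhere. It uses the whole budget. Under $w^i$, type $k$ ranks $(i,x)$ in position $\pi_k^{a(i)}(x)$.

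**Step 3: Only canonical strategies are good.** Let $L_l(w)$ be the sum of $\ell_x$ over the exposed targets among type $0$'s top $l$ choices. For $l\le2n$, the loss caused by a type-$0$ follower of intensity $l$ is at least
$$L_l(w)-4n\max_j\bar w_j\ge L_l(w)-\frac6{J-1}.\tag{C.4}$$
At a canonical strategy this loss equals $L_l^*=\min\{\max\{l,2l-p\},3p\}$. Define the integer
$$\Phi(w)=2\big(L_p(w)-p\big)+3\big(L_{2n}(w)-3p\big).$$

**Lemma 2.** *If $w$ is not canonical, then $\Phi(w)\ge1$, and $L_l(w)\ge L_l^*-\Phi(w)$ for all $l\le2n$.*

*Proof.* Let $E$ be the exposed set, with $n_1$ low and $n_2$ high targets. If $|E|\ge2n$, then $L_p\ge p$ and $L_{2n}\ge4p$. Thus $\Phi\ge3p\ge L_l^*$ and both claims hold. Assume $|E|<2n$.

The budget constraint gives
$$0\le\sum_{j\in E}c_j\frac{w_j}{\bar w_j}\le\sum_{j\in E}c_j-4p=n_1+3n_2-4p+\frac{I_1-I_2}{nJ^2},\tag{C.5}$$
where $I_1$ and $I_2$ are the sums of the block indices of the exposed low and high targets. The last fraction has absolute value at most $1/2$. By integrality $n_1+3n_2\ge4p$, and in particular $|E|>p$.

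Now $L_p\ge p+(p-n_1)_+$ and $L_{2n}=n_1+2n_2$. Using
$$3(n_1+2n_2-3p)=(n_1-p)+2(n_1+3n_2-4p),$$
we obtain
$$\Phi\ge|n_1-p|+2(n_1+3n_2-4p)\ge0.$$
If $l\le|E|$, then $L_l\ge\max\{l,2l-n_1\}$. Otherwise $L_l=n_1+2n_2\ge3p-|n_1-p|/3$. In both cases $L_l\ge L_l^*-\Phi$.

Suppose that $\Phi=0$. Then $n_1=n_2=p$ and $L_p=p$, so type $0$ ranks every exposed low target above every exposed high target. By (C.5), $w_j/\bar w_j\le1/2$ on $E$. Consecutive values of $\lambda_j^0$ differ by a factor of $3$, so type $0$ ranks $E$ lexicographically.

It follows that every block index counted in $I_1$ is at most every index counted in $I_2$. But (C.5) gives $I_1\ge I_2$, and both sums have $p$ terms. All the indices are therefore equal, and $E$ is one full block. Protecting the other blocks exhausts the budget, so $w$ is canonical. ∎

**Step 4: The followers.** A population is specified by a noise vector and a signal. The *noise* is an integer vector $Y=(Y_0,\dots,Y_n)$ with $|Y_0|\le H$ and $|Y_x|\le2H'$ for $x\ge1$. The *signal* $\vartheta$ is $0$ or one of $\pm\theta^1,\dots,\pm\theta^m$. There are three groups of followers.

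1. Type $0$ has $4W$ followers of intensity $p$ and $6W$ followers of intensity $2n$.
2. Further type-$0$ followers have tail counts $(Y_0+H)\sigma_x+2HA+Y_x+4H'(n+1-x)$ for $x\in[n]$.
3. Each type $k\in[q]$ has tail counts $2AB(n+1-x)+\vartheta_k(x)$ for $x\in[n]$.

The tail counts of groups 2 and 3 are zero beyond $n$. They are nonnegative and nonincreasing, so they define populations. Group 2 has at most $4HA+6nH'=W$ members. Group 3 has at most $3qnAB\le W$ members. The total is at most $12W$.

Compare a noncanonical $w$ with any canonical strategy. By Lemma 2 and (C.4), groups 1 and 2 cause an additional loss of at least
$$2W\Phi-W\Phi-\frac{66W}{J-1}\ge\frac W2.$$
Group 3 causes nonnegative loss at $w$. At the canonical strategy it causes loss at most $6qn^2AB\le W/4$. Thus, for every such population,
$$\text{each noncanonical strategy earns at least }W/8\text{ less than each canonical one.}\tag{C.6}$$

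**Step 5: Random oblivious sequences.** For a positive integer $h$, let $f_h$ be the distribution on $\mathbb Z$ proportional to $(h-|y|)_+^2$. Its normalizer is $(2h^3+h)/3$. Direct computation gives
$$\big\|\sqrt{f_h}-\sqrt{f_h(\cdot-1)}\big\|_2\le\sqrt3/h,\qquad f_h(\cdot-y)\le(1+r/h)^3f_{h+r}\quad\text{for }|y|\le r.$$
Define the noise distributions $f=f_H\otimes f_{H'}^{\otimes n}$ and $\bar f=f_{H+1}\otimes f_{H'+\Delta}^{\otimes n}$. Let $f^{ab}$ be $f$ shifted by
$$\delta^{ab}=(\mathbf 1[a=b],z^{ab}_1,\dots,z^{ab}_n).$$
Since $n\Delta/H'=1/(mH)$, both $f$ and $f^{ab}$ are at most $e^{6/H}\bar f\le2\bar f$. Applying the triangle inequality over unit shifts,
$$\sum\frac{(f-f^{ab})^2}{\bar f}\le8\big\|\sqrt f-\sqrt{f^{ab}}\big\|_2^2\le\frac{24}{H^2}\Big(\mathbf 1[a=b]+\frac1m\Big)^2.\tag{C.7}$$

Assume $T\ge H^4m^5n^2$, and put $\xi=(H/100)\sqrt{m/T}\le1/4$. Let $\theta^0=0$. Under hypothesis $b\in\{0,\dots,m\}$, the rounds are independent and distributed as follows.

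| Probability | Noise | Signal |
|---|---|---|
| $1/2$ | $\bar f$ | $0$ |
| $1/2-\xi$ | $f$ | uniform on $\pm\theta^1,\dots,\pm\theta^m$ |
| $\xi$ | $f$ | $\theta^b$ |

Under hypothesis $0$ the signal has mean zero. By (C.1), all canonical strategies then have the same expected payoff.

Under hypothesis $b\ge1$, (C.2) shows that the expected loss of a canonical strategy with label $a$ changes by $\xi\sum_x\ell_x(\mathbf 1[a=b]\sigma_x+z_x^{ab})$. By (C.3) and $A\ge32\Delta$, label $b$ beats every other label in expected payoff by at least
$$\frac\xi2\Big(\frac{An}4-n-3n\Delta\Big)\ge\frac{\xi An}{16}.\tag{C.8}$$
By (C.6), it beats every noncanonical strategy by at least this amount too.

**Step 6: Information per round.** We compare hypotheses $0$ and $b\ge1$ using $\mathrm{KL}(P\|P')\le\sum(P-P')^2/P'$ and data processing.

Consider a canonical strategy with label $a$. Let $\tilde Y=Y$ when the signal is zero, and $\tilde Y=Y\pm\delta^{ab'}$ when it is $\pm\theta^{b'}$. By (C.2), the entire vector of attack counts is a function of the strategy and $\tilde Y$. The two laws of $\tilde Y$ differ by $\xi(f-f^{ab})$, and each is at least $\bar f/2$. By (C.7), the divergence is at most
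$$96\,\xi^2H^{-2}\big(\mathbf 1[a=b]+m^{-2}\big).$$

At a noncanonical strategy, reveal the noise and the signal. Their joint laws differ only at the signals $0$ and $\theta^b$, by $\xi f$ at each. Under hypothesis $b$, the masses at these signals are at least $\bar f/2$ and $f/(8m)$. The divergence is therefore at most $\xi^2(4+8m)\le10m\xi^2$.

**Step 7: The regret.** We finish with the averaging argument of Auer et al. (2002). Fix a defender algorithm. Let $T_b$ count its canonical plays with label $b$, and let $T_\times$ count its noncanonical plays.

If $\mathbb E_0T_\times>8n\sqrt{mT}$, then (C.6) gives expected regret at least $Wn\sqrt{mT}$ under hypothesis $0$. Otherwise, by the chain rule, the divergence between the laws of the histories, averaged over $b\in[m]$, is at most
$$\frac{192\,\xi^2T}{mH^2}+80\,m\xi^2n\sqrt{mT}\le0.0192+0.008<\frac1{32}.$$
Pinsker's and Jensen's inequalities give
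$$\frac1m\sum_b\mathbb E_bT_b\le\frac Tm+\frac T8\le\frac{5T}8.$$
By (C.8), some hypothesis has expected regret at least
$$\frac{3T}8\cdot\frac{\xi An}{16}=\frac{3}{128000}\,Wn\sqrt{mT}.$$
In either case, some deterministic follower sequence has at least this expected regret.

Finally, for $C\ge12W$, replace each follower by $\lfloor C/(12W)\rfloor\ge C/(24W)$ copies. This scales the regret and leaves the information unchanged. Since $n\ge F/4$, the regret is $\Omega(CF\sqrt{mT})$. Both $12W$ and $H^4m^5n^2$ are bounded by a fixed power of $qmBF$. The number of targets is $200mn+F\le101mF$. ∎

## D Proof of the intensity lower bounds

For each part of Theorem 4, we construct a character code with $|\mathbb G|\le F/4$ and $\varepsilon\le F^{-3}$, and with $q$ and $B$ polynomial in $F$. The frequencies of such a code are distinct, so $m\le F$ and Theorem 3 applies. Write $\mathbf e(y)=\exp(2\pi\mathrm iy)$.

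### D.1 Subpolynomially many types

Set
$$d=\Big\lceil\sqrt{\log F/\log\log F}\Big\rceil,\quad s=\Big\lfloor\tfrac1{16}(F/4)^{1/(d+1)}\Big\rfloor,\quad S=16s,\quad P=ds^2,\quad r=\lceil5\log_2F\rceil.$$
Then $|\mathbb G|=S^{d+1}\le F/4$. Both $\log s$ and $d\log(2r)$ are $O(\Lambda)$.

**Step 1: Frequencies on a sphere.** This is Behrend's device, used for matching vectors by Dvir et al. (2011). Squared norms on $[s]^d$ take at most $P$ values, so some sphere centered at the origin contains a set $U\subseteq[s]^d$ with
$$m=|U|\ge\frac{s^{d+1}}{ds^3}\ge\frac F{4\cdot32^{d+1}ds^3}=Fe^{-O(\Lambda)}.$$
For $u,v\in U$, the integer $\langle u,v\rangle-\|u\|^2$ lies in $(-P,0]$, and it vanishes exactly when $u=v$. Therefore
$$\mathbf 1[u=v]=\frac1P\sum_{j=0}^{P-1}\mathbf e\Big(-\frac{j\|u\|^2}P\Big)\prod_{i=1}^d\mathbf e\Big(\frac{y_{ij}v_i}S\Big),\qquad y_{ij}=\frac{Sju_i}P.\tag{D.1}$$
The shifts $y_{ij}$ need not be integers, so this is not yet a decoder on $\mathbb G$.

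**Step 2: Interpolation from the grid.** For real $y$, approximate $\mathbf e(yv_i/S)$ by Lagrange interpolation at the $2r$ integers $\lfloor y\rfloor-r+1,\dots,\lfloor y\rfloor+r$. The nodes and weights depend only on $y$.

The product of the distances from $y$ to the nodes is at most $(r!)^2$, also when one factor is omitted. Each Lagrange denominator has modulus at least $r!(r-1)!$. So each weight has modulus at most $r$.

Since $v_i\le S/16$, the derivative of order $2r$ has modulus at most $(\pi/8)^{2r}$. The remainder formula, applied to the real and imaginary parts, bounds the error by
$$2(\pi/8)^{2r}\frac{(r!)^2}{(2r)!}\le4^{-r}.$$
A product of $d$ such approximations has error at most $(1+4^{-r})^d-1\le2d4^{-r}$.

Substituting into (D.1), we obtain points $x_{u\iota}\in\mathbb Z_S^d$ and coefficients $|c_{u\iota}|\le r^d$, independent of $v$, with
$$\Big|\sum_{\iota=1}^{M}c_{u\iota}\chi_v(x_{u\iota},0)-\mathbf 1[u=v]\Big|\le2d4^{-r},\qquad M=P(2r)^d=e^{O(\Lambda)}.$$
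For large $F$ we have $r^d\le M\le F\le2^r$.

**Step 3: Weights that do not depend on the index.** Every real number in $[-2^r,2^r]$ is within $2^{-r}$ of a sum $\sum_{j=-r}^{r-1}\pm2^j$. Apply this to the real and imaginary parts of $c_{u\iota}$. Up to error $2^{1-r}$, the coefficient becomes a sum of $4r$ terms $2^j\zeta$, where $\zeta\in\{\pm1,\pm\mathrm i\}$ and each exponent $j$ occurs twice.

Each $\zeta$ equals $\chi_v(0,y)$ for a multiple $y$ of $S/4$ that does not depend on $v$. We absorb it into the shift. The remaining weights $2^j$ are the same for every $u$. The result is a character code with
$$q=4rM=e^{O(\Lambda)},\qquad B=2^r\le2F^5,\qquad\varepsilon\le2d4^{-r}+2^{1-r}M\le F^{-3}.$$
Theorem 3 now gives part (a).

### D.2 Five types

We use the following result (Grolmusz, 2000; see Efremenko, 2012). For all large $d$, there are vectors $u_a,v_a\in\mathbb Z_6^d$, indexed by $a\in[m]$ with $m\ge\exp(\Omega(\log^2d/\log\log d))$, such that $\langle u_a,v_a\rangle=0$ and $\langle u_a,v_b\rangle\in\{1,3,4\}$ for $a\ne b$.

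Take $S=6$ and $d=\lfloor\log_6(F/4)\rfloor-1$. Define the weights by
$$\sum_{k=1}^4\beta_kX^{k-1}=\prod_{j\in\{1,3,4\}}\frac{X-\mathbf e(j/6)}{1-\mathbf e(j/6)},$$
and let $h_{ak}=((k-1)u_a,0)$. The sum in (4.1) is this polynomial evaluated at $\mathbf e(\langle u_a,v_b\rangle/6)$, which equals $\mathbf 1[a=b]$. Thus $q=4$, $B=O(1)$ and $\varepsilon=0$, and Theorem 3 gives part (b).

### D.3 Three types

Take the Hadamard code: $S=2$, $m=d=\lfloor\log_2F\rfloor-3$, and $v_b$ the $b$th unit vector. With weights $(1/2,-1/2)$ and shifts $h_{a1}=0$ and $h_{a2}=(v_a,0)$, condition (4.1) holds with $q=2$ and $\varepsilon=0$. Theorem 3 gives part (c). ∎
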